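# Online Bin Packing with Item Size Estimates and Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose you are loading crates that limit both the total size and the number of their items, and you have been told roughly how large each item will be. Gehnen and Usdenski showed that with estimates of relative error $\delta>0$ and at most $k=2$ items per bin, the best competitive ratio is $4/3$. They asked about larger $k$.

We prove three main results. First, for every $k\ge3$ and every $\delta>0$, no deterministic algorithm beats $R^*\approx1.3978$, the root of $2R(R-1)=1+\ln^2R$ above $1$. For $k\ge12$ we prove a larger explicit bound $R_k$, which tends to $R^*$. Second, for every $k\ge12$, the bound $R_k$ is exact in the limit $\delta\to0$ on *separated* instances. These are the instances in which no two or three items that may exceed $1/3$ have estimates summing to within $\sqrt\delta$ of $1$. Third, on all instances and for every $k\ge3$, the ratio $3/2+\varepsilon$ is achievable once $\delta$ is small enough in terms of $k$ and $\varepsilon$. In contrast, arbitrarily small additive errors force a ratio of $2k/(k+1)$.

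## 1 Introduction

An online bin packing algorithm must place each item before it sees the next. In the model of Gehnen and Usdenski [9], it is also given an estimate of every size in advance, correct up to a relative error $\delta$. They prove a lower bound of $4/3$ for all $\delta>0$ and an upper bound of $3/2$ for $\delta\le1/35$. If only two items fit into a bin, their algorithm Delayed-Best-Fit attains $4/3$. They ask how much estimates help when a bin may hold $k$ items, and they expect additive and relative errors to behave mostly alike.

A new obstacle appears for $k\ge3$. An accurate estimate for an item of size almost $1$ says almost nothing about the free space next to it. Without a cardinality constraint, wasting this space costs little. With the constraint, the space may hold $k-1$ tiny items, which is almost a whole bin's worth.

We measure the cost of this obstacle. The table lists our bounds for deterministic algorithms. The lower bounds hold for every $\delta>0$, and the upper bounds hold in the limit $\delta\to0$ for fixed $k$.

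| | lower bound | upper bound |
|---|---|---|
| $3\le k\le11$, all instances | $7/5$ | $3/2$ |
| $k\ge12$, all instances | $R_k$ | $3/2$ |
| $k\ge12$, separated instances | $R_k$ | $R_k$ |

Here $R_{12}=3496/2475\approx1.4125$, and $R_k$ tends to $R^*\approx1.3978$ from above. The guarantee of Delayed-Best-Fit therefore extends to no larger $k$. On separated instances, randomization does not change the limit $R^*$. We do not close the gaps in the first two rows.

Section 2 contains the lower bounds, including the one for additive errors. Section 3 presents the algorithm Planned-Slots for separated instances. Section 4 extends it to all instances, and Section 5 lists open questions.

### 1.1 Related Work

Bin packing with cardinality constraints goes back to Krause, Shen and Schwetman [10]. Without estimates, Babel et al. [1] achieve the ratio $2$ for every $k$, and Epstein [6] achieves $7/4$ for $k=3$. Balogh et al. [2] prove lower bounds that exceed $1.55$ for all $k\ge3$ and tend to $2$. Our upper bound thus shows that precise estimates help for every $k\ge3$.

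We use the adaptive choice of sizes from [2], whose precursor for $k=2$ appears in [1]. Our bound for additive errors is the construction of [2] with the numbers of items fixed in advance. That construction needs tiny items of very different sizes, which relative estimates with $\delta<1$ would give away. Our main lower bound uses tiny items of almost equal size.

### 1.2 Relaxed online computation

Reserving space before the items arrive is the idea behind Reserve-Critical [5] and Planned-Harmonic [9]. If only the optimal cost is announced, the unconstrained problem has a lower bound of $87/62$ [3]. The instances used there do not have predictable sizes.

The closest technique comes from bin packing with limited repacking. Balogh, Békési, Galambos and Reinelt [4] obtain the lower bound $1.3871$ by following tiny items with large items of an unknown size. Feldkord et al. [8] match it by maintaining a profile of bin levels. We adopt this approach, with profiles that count items. Our setting has two further difficulties: the number of large items is fixed in advance, and one plan must handle tiny items of many scales. Our plan places these items by rank, in the spirit of ordinal algorithms [7].

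### 1.3 Preliminaries and Notation

**Definition 1.** The algorithm is given an integer $k$, an accuracy $\delta\in(0,1]$, and an estimate $c'(a)\in(0,1]$ for each item $a$ of a list $L$. The items then arrive one by one with their actual sizes
$$c(a)\in[(1-\delta)c'(a),\ \min\{(1+\delta)c'(a),1\}]$$
and are packed irrevocably. A bin holds at most $k$ items of total size at most $1$. An algorithm $A$ is *$R$-competitive* if $A(L)\le R\cdot OPT(L)+O(1)$, where the constant may depend on $k$ and $\delta$.

As in [9], the algorithm knows which estimate belongs to the arriving item. We do not restrict its running time. We write $x_+=\max\{x,0\}$.

**Definition 2.** An item is *big* if $(1+\delta)c'(a)>1/3$. An instance is *separated* if no two or three big items have estimates whose sum lies in $(1-\sqrt\delta,1+\sqrt\delta)$.

**Definition 3.** For $k\ge3$, $R\ge1$ and $h,\mu\in\{1,\dots,k-1\}$, let
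$$p_h=\min\Big\{\frac Rk,\frac1{k-1-h}\Big\},\qquad P_\mu=\sum_{h=1}^{\mu}p_h,\qquad F_\mu(R)=k(R-1)+\sum_{h=1}^{\mu-1}(\mu-h)p_h-\mu,$$
where $1/0=\infty$. Let $R_k$ be the solution of $\min_\mu F_\mu(R)=0$.

This solution exists and is unique, because $F_1(1)<0$ and every $F_\mu$ is continuous and grows with slope at least $k$.

**Lemma 4.**

(a) $R_k\le3/2$ for all $k\ge3$.

(b) $R_k>R^*$ for all $k\ge12$, and $R_k\to R^*$ as $k\to\infty$.

(c) If $k\ge12$ and $1.39\le R\le3/2$, then $F_\mu(R)$ is minimized by some $\mu\le k-3$ with $1\le P_\mu\le9/8$.

*Proof.* (a) For $R=3/2$ we have $p_h\ge1/(k-1)$. Hence
$$F_\mu(3/2)\ge\frac k2+\frac{\mu(\mu-1)}{2(k-1)}-\mu=\frac{(k-\mu)(k-1-\mu)}{2(k-1)}\ge0.$$

(b) Let $\psi(r)=(1+\ln^2r)/(2r)$, so that $\psi(R^*)=R^*-1$. The derivative $\psi'(r)=-(1-\ln r)^2/(2r^2)$ is never positive, and it is below $-0.11$ on $[1,R^*]$.

Let $k\ge12$ and $R\ge R^*$. Put $\kappa=k-1$, $r=R\kappa/k>1$ and $u=1-\mu/\kappa$. The function
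$$f(t)=(\mu-t)\min\{r/\kappa,\ 1/(\kappa-t)\}$$
is concave and nonincreasing on $[0,\mu]$. It satisfies $f(0)=\mu/\kappa$, $f(\mu)=0$ and $f(h)=(\mu-h)p_h$. If $u\le1/r$, integration gives
$$I:=\int_0^\mu f=\mu-\kappa\psi(r)+\frac{\kappa r}2\Big(u-\frac{\ln r}r\Big)^2.$$
Monotonicity and the trapezoid rule give
$$I-1\le\sum_{h=1}^{\mu-1}f(h)\le I-\frac{\mu}{2\kappa}.$$

Take $R=R^*$, and let $\mu$ be an integer nearest to $\kappa(1-(\ln r)/r)$. Since $(\ln r)/r<0.24$, we have $\mu/\kappa>0.7$, and so $u\le1/r$. Moreover,
$$\kappa\psi(r)\ge\kappa(R^*-1)+0.11\,\kappa R^*/k\ge\kappa(R^*-1)+0.14.$$
Therefore
$$F_\mu(R^*)\le(R^*-1)-0.14+\frac r{8\kappa}-0.35<0,$$
which proves $R_k>R^*$.

Now fix $R>R^*$. If $u\le1/r$, then $F_\mu(R)\ge k(R-1)-\kappa\psi(r)-1$, which is positive for large $k$. If $u>1/r$, then $\mu<\kappa(1-1/r)\le k(R-1)$, and again $F_\mu(R)>0$. Thus $R_k<R$ for large $k$.

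(c) We have $F_{\mu+1}-F_\mu=P_\mu-1$. So the smallest $\mu$ with $P_\mu\ge1$ is a minimizer, and it satisfies $P_\mu\le1+R/k\le9/8$. It remains to bound
$$P_{k-3}=\sum_{i=2}^{k-2}\min\{R/k,\ 1/i\}.$$
Every term is at least $1/k$. The seven terms with $i\le8$ are at least $1.39/k$, and the term with $i=9$ is at least $4/(3k)$. Hence $kP_{k-3}\ge k-3+2.73+1/3>k$. ∎

## 2 Lower Bounds

Our instances consist of tiny items followed by huge ones. The adversary chooses the sizes of the tiny items by the following binary search.

**Lemma 5** (Balogh et al. [2]). Suppose that the size of each of $N$ items is a fixed function of a number $x\in(0,x_0]$ chosen by the adversary. After a deterministic algorithm has packed an item, the item is *marked* or left unmarked by an arbitrary rule. The adversary can ensure that, for some $\theta\in(0,x_0/(2k)]$, all marked items have $x\ge2k\theta$ and all unmarked items have $x\le\theta$.

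*Proof.* Maintain an interval, initially $[0,2^N]$, and use $x=x_0(2k)^{-y}$, where $y$ is its midpoint. Keep the upper half if the item gets marked, and the lower half otherwise. If the final interval is $[z,z+1]$, take $\theta=x_0(2k)^{-z-1}$. ∎

### 2.1 Lower bound for arbitrarily precise estimates

**Theorem 6.** Let $\delta\in(0,1]$. For $k\ge12$, no deterministic algorithm is $R$-competitive for any $R<R_k$. For $3\le k\le11$, no deterministic algorithm is $7/5$-competitive. Both statements hold already on separated instances.

Let $e=\delta/(4k)$ and $x_0=\delta/(2k)$. Fix $\mu\in\{1,\dots,k-1\}$ and a large integer $M$. We announce $\mu M$ *tiny* items with estimate $e$, followed by $M$ *huge* items with estimate $1$. This instance is separated.

The tiny items will have sizes between $e(1-x_0)$ and $e(1+x_0)$. A huge item will have size $1-g$, where its *gap* $g$ lies in $(0,2(k-1)e]$. All these sizes agree with the estimates, and no two huge items fit together.

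Let $A$ be $R$-competitive. Let $G_h$ be the number of its bins that hold at least $h$ items once the tiny items have been packed. Then
$$G_1+\dots+G_k=\mu M.\tag{1}$$
We bound each $G_h$ by a suitable continuation of the instance.

**Lemma 7.** Let $g\in(0,2(k-1)e]$, and suppose that every bin counted by $G_h$ has load above $g$. Suppose also that all but $E$ tiny items can be divided into $M$ groups, each with at most $\min\{h,k-1\}$ items and total size at most $g$. Then
$$G_h\le(R-1)M+\frac Rk\,E+O(1).$$
If moreover $h<k-1$ and $E\le(k-1-h)M$, then
$$G_h\le(R-1)M+p_hE+O(1).$$

*Proof.* First give every huge item the gap $g$. Then $A$ uses at least $M+G_h$ bins, while $OPT\le M+\lceil E/k\rceil$. This proves the first bound.

For the second, give $j=\lceil E/(k-1-h)\rceil\le M$ huge items the gap $2(k-1)e$, and give the others the gap $g$. Each of these $j$ items fits with any $k-1$ tiny items. Together they absorb the $E$ items left over, so $OPT=M$. The algorithm uses at least $M+G_h-j$ bins. The better of the two continuations gives the coefficient $p_h$. ∎

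*Proof of Theorem 6 for $k\ge12$.* Assume that $A$ is $R$-competitive with $1.39\le R<R_k$. Choose $\mu$ by Lemma 4(c). Then $F_\mu(R)<0$.

Apply Lemma 5 with sizes $e(1-x)$. Mark an item if $A$ puts it into a bin that already holds at least $\mu$ items. The number of marked items is $Z=\sum_{h>\mu}G_h$.

For $h>\mu$, use the gap $\mu e$. Any $\mu$ tiny items fit into it, and no $\mu+1$ do. Lemma 7 with $E=0$ gives
$$Z\le(k-\mu)(R-1)M+O(1).\tag{2}$$

For $h\le\mu$, use the gap $e(h-k\theta)$. The first $h$ items in a bin of $A$ are unmarked, so their total size is at least $e(h-h\theta)$, which exceeds the gap. On the other hand, any $h-1$ tiny items fit, and so do any $h$ tiny items that include a marked one.

We can therefore form $\min\{Z,M\}$ groups of $h$ items and give each remaining group $h-1$ items. This leaves
$$E=(\mu-h)M+(M-Z)_+\le(k-1-h)M$$
items. By (1) and Lemma 7,
$$\mu M\le\mu(R-1)M+M\sum_{h<\mu}(\mu-h)p_h+P_\mu(M-Z)_++Z+O(1).$$

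Since $P_\mu\ge1$, we have $P_\mu(M-Z)_++Z\le\max\{P_\mu M,Z\}$. We also have $P_\mu\le9/8\le3(R-1)\le(k-\mu)(R-1)$. Together with (2), this bounds the maximum by $(k-\mu)(R-1)M+O(1)$. We obtain $F_\mu(R)\,M\ge-O(1)$, a contradiction for large $M$. ∎

*Proof of Theorem 6 for $3\le k\le11$.* Let $R=7/5$, and take $\mu$ from the table below. Apply Lemma 5 with sizes $e(1+x)$, and mark the items that open a new bin. There are $X=G_1$ marked items.

For $h>\mu$, use the gap $(\mu+1)e$, for which $E=0$.

For $h\le\mu$, use the gap $e(h+k\theta)$. A bin of $A$ with at least $h$ items contains a marked item, so its load exceeds this gap. Any $h$ unmarked items fit, and so do any $h-1$ items. Forming $\min\{M,\lfloor(\mu M-X)/h\rfloor\}$ groups of $h$ unmarked items, and groups of $h-1$ items otherwise, gives
$$E\le(\mu-h)M+\frac{(X-(\mu-h)M)_+}{h}+1.$$

Some continuation has $OPT=M$, so $X\le1.4M+O(1)$. Sum the first bound of Lemma 7 over all $h$, use (1), and let $M\to\infty$. This yields
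$$\mu\le0.4k+\frac{1.4}k\Big(\binom\mu2+D\Big),\qquad\text{where } D=\frac{1.4}\mu+\frac{0.4}{\mu-1}.\tag{3}$$

For $k=3$ and $\mu=2$ we need a smaller $D$. Here the case $h=1$ reads $X\le0.4M+\frac7{15}\max\{M,X\}+O(1)$. Hence $X\le\frac{13}{15}M+O(1)$, and (3) holds with $D=13/30$.

The table shows that (3) fails in every case.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $\mu$ | 2 | 3 | 4 | 5 | 5 | 6 | 7 | 8 | 8 |
| right side of (3), rounded up | 1.87 | 2.89 | 3.82 | 4.83 | 4.88 | 5.88 | 6.91 | 7.96 | 7.994 |

This completes the proof. ∎

For large $k$, the adversary loses little by not adapting to the algorithm.

**Corollary 8.** For $k\ge12$ and every $\delta\in(0,1]$, no randomized algorithm has a ratio below $R_k-9/(8k)$ against an oblivious adversary, even on separated instances.

*Proof.* Consider an $R$-competitive algorithm with $R<R_k$, and choose $\mu$ by Lemma 4(c) applied to $R_k$. Give all tiny items the size $e$. For $h\le\mu$, use the gap $(h-\frac12)e$ with $E=(\mu-h+1)M$. For $h>\mu$, use the gap $\mu e$ with $E=0$.

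These continuations do not depend on the algorithm, so Lemma 7 holds in expectation. Summing over $h$ gives $F_\mu(R)+P_\mu\ge0$. The claim follows because $F_\mu(R)\le-k(R_k-R)$ and $P_\mu\le9/8$. ∎

### 2.2 Lower bound for additive errors

In this subsection only, the promise is $|c(a)-c'(a)|\le\delta$.

**Proposition 9.** For every $k\ge2$ and every additive error $\delta\in(0,1]$, no deterministic algorithm has a ratio below $2k/(k+1)$.

*Proof.* We follow [2, Section 4]. Announce $kM$ items with estimate $x_0=\delta/(2k)$, followed by $M$ items with estimate $1$. Apply Lemma 5 with sizes $x$, marking the $X\ge M$ items that open a new bin. Give the last $M$ items the size $1-k\theta$.

The algorithm uses $M+X$ bins. The at most $(k-1)M$ unmarked items fit into the bins of the last $M$ items, so $OPT\le M+\lceil X/k\rceil$. Finally, $(M+X)/(M+X/k)\ge2k/(k+1)$ for $X\ge M$. ∎

As $k$ grows, this bound tends to $2$, which is achievable without any estimates [1]. By Theorem 14 below, small additive errors are strictly worse than small relative errors for every $k\ge4$.

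## 3 The Planned-Slots Algorithm for precise estimates

From now on, let $K=k+3$ and $m=\lfloor\log_K(1/(3\sqrt\delta))\rfloor$. We assume that $\delta$ is small enough that $m\ge1$, which implies $\sqrt\delta\le1/18$. Put
$$\varepsilon(k,\delta)=3\delta+k/m.$$
For fixed $k$, this tends to $0$ as $\delta\to0$.

**Theorem 10.** For every $k\ge12$, Planned-Slots is $(R_k+\varepsilon(k,\delta))$-competitive on separated instances.

The algorithm first makes room for the heaviest tiny items next to the items of ordinary size. It spreads the other tiny items over bins of graded loads. We will show that one of these bins can fail to receive a huge item only if the optimum pays for the failure as well.

### 3.1 The Algorithm

The algorithm has a parameter $R\in[4/3,3/2]$ such that $F_\mu(R)\ge0$ for all $\mu$. Let $\ell(a)=(1-\delta)c'(a)$ be the *lower size* of $a$, extended additively to sets. Let $\rho=(1+\delta)/(1-\delta)\le1+3\delta$. Then $\ell(a)\le c(a)\le\rho\,\ell(a)$.

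#### 3.1.1 Planning Phase

**Classes.** We start with a standard shifting argument. For $\tau\in\{3\delta K^i:0\le i<m\}$, call an item *exceptional* if the distance of its lower size from $\{0,\frac12,1\}$ lies in $(\tau,K\tau]$. These $m$ ranges are disjoint. So for some $\tau$ there are at most $|L|/m\le(k/m)\,OPT$ exceptional items.

Fix this $\tau$, and note that $3\delta\le\tau$ and $K\tau\le\sqrt\delta$. Each exceptional item gets a bin of its own. We delete these items from the instance, which does not increase $OPT$.

A remaining item is *tiny* if $\ell(a)\le\tau$, *huge* if $\ell(a)\ge1-\tau$, and *regular* otherwise. Regular items satisfy $K\tau<\ell(a)<1-K\tau$. In particular, a huge item can share a bin only with tiny items, even under the lower sizes. Let there be $M$ huge and $n_{\rm reg}$ regular items.

A bin of regular items is *roomy* if their total lower size is at most $1-(k+1)\tau$. Such a bin can be filled up to $k$ items with arbitrary tiny items, because its actual load is then at most $\rho(1-\tau)\le1$.

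**Base packing.** Compute an optimal packing for the lower sizes. We call it the *optimistic packing*, and it has $B_0\le OPT$ bins.

From it we derive a *base packing* of the regular items into $B$ bins, some of which may be empty. The base packing must be feasible for all possible actual sizes and contain at least $B_0-M+(R-1)M$ roomy bins. Its construction is given in the proofs of Theorems 10 and 14.

Add $\lceil3\delta M\rceil+1$ empty bins. There are then $B_0-M+Q$ roomy bins, for an integer $Q\ge(R-1+3\delta)M+1$.

**Ranks.** Let $n_0=k(B_0-M)-n_{\rm reg}\ge0$. Sort the tiny items by nonincreasing estimate, and give the item in position $n_0+\nu$ the *rank* $\nu$. Ranks may be zero or negative. The optimistic packing shows that no rank exceeds $(k-1)M$.

The roomy bins have at least $n_0+kQ$ free places. Assign all tiny items of rank at most $kQ$ to these places.

**Slots.** The other tiny items go to *shared bins* $T_1,T_2,\dots$. Bin $T_i$ has slots $(i,h)$ for $h=1,\dots,k-1$. Slot $(i,h)$ *accepts* rank $\nu$ if
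$$i\le p_h(\nu-\rho hM).\tag{4}$$
In order of increasing rank, assign each item to any free slot that accepts its rank. Lemma 11 shows that this is possible. Every shared bin is feasible, since $\rho k\tau<1$.

Discard all shared bins after the last nonempty one, and put
$$w_i=\max_{i'\ge i}\rho\,\ell(T_{i'}).$$

#### 3.1.2 Update Phase

Regular and tiny items follow the plan. When a huge item $a$ arrives, consider the shared bins $T_i$ that have no huge item yet and satisfy $w_i\le1-c(a)$. Place $a$ in the one of smallest index, or in a new bin if there is none.

The tiny items assigned to $T_i$ have total size at most $w_i$. The packing is therefore feasible in every order of arrival.

### 3.2 Analysis

**Lemma 11.** Every tiny item of rank above $kQ$ finds a slot.

*Proof.* For $0\le\nu\le(k-1)M$ we have
$$\sum_{h=1}^{k-1}p_h(\nu-hM)_+\ge\nu-k(R-1)M.$$
Indeed, this is trivial for $\nu=0$, and for $\nu=\mu M$ it is the condition $F_\mu(R)\ge0$. Both sides are linear between these points.

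Since $\sum_h hp_h\le k$, the number of slots that accept rank $\nu$ is
$$\sum_{h=1}^{k-1}\big\lfloor p_h(\nu-\rho hM)_+\big\rfloor\ge\nu-k(R-1)M-3\delta kM-k\ge\nu-kQ.$$
Only $\nu-kQ-1$ slots have been taken when the item of rank $\nu$ is assigned. ∎

The next lemma is the converse of Lemma 7. Let $\Delta=OPT-B_0$ and $q=\lfloor R\Delta\rfloor$.

**Lemma 12.** If $T_i$ is nonempty and $i>q$, then at least $i-q$ huge items have a gap $1-c(a)\ge\rho\,\ell(T_i)$.

*Proof.* Let $j=\min\{i-q-1,M\}$, so that $j+R\Delta<i$. Fix an optimal packing for the actual sizes. Call the bins of the $M-j$ huge items with the smallest gaps *narrow*.

Suppose that slot $(i,h)$ holds an item $a_h$ of rank $\nu$. Consider the $n_0+\nu$ tiny items of rank at most $\nu$. The bins without a huge item contain all regular items, so they hold at most
$$k(OPT-M)-n_{\rm reg}=n_0+k\Delta$$
tiny items. The $j$ bins that have a huge item but are not narrow hold at most $(k-1)j$ tiny items.

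By (4), the number of the considered items that lie in narrow bins is at least
$$\begin{aligned}\nu-k\Delta-(k-1)j&\ge\rho h(M-j)+\frac i{p_h}-k\Delta-(k-1-h)j\\&\ge\rho h(M-j)+\frac{i-R\Delta-j}{p_h}\\&>\rho h(M-j).\end{aligned}$$
The second step uses $kp_h\le R$ and $(k-1-h)p_h\le1$. In particular a narrow bin exists, so $j<M$ and $j=i-q-1$.

List the tiny items in narrow bins by nonincreasing lower size. Let $s(y)$ be the lower size of the item in position $\lceil y\rceil$. For every occupied slot $(i,h)$, we have shown that $s(y)\ge\ell(a_h)$ on the interval
$$\big(\rho(h-1)(M-j),\ \rho h(M-j)\big].$$
These intervals are disjoint. Integrating $s$ shows that the narrow bins contain tiny items of total size at least $\rho(M-j)\,\ell(T_i)$.

Hence some narrow bin has a gap of at least $\rho\,\ell(T_i)$. So do the $j$ huge items outside the narrow bins, which gives $j+1=i-q$ items in total. ∎

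**Lemma 13.** If $B\le RB_0-M+O(1)$, then Planned-Slots is $(R+\varepsilon(k,\delta))$-competitive.

*Proof.* We claim that at most $q$ shared bins end without a huge item. Let $T_i$ be the last such bin. If $i\le q$, the claim is clear.

Otherwise, apply Lemma 12 to a bin at which the maximum defining $w_i$ is attained. It gives at least $i-q$ huge items with gap at least $w_i$. The bin $T_i$ was available to each of them, so each went to a shared bin of smaller index. This proves the claim.

The number of bins used is therefore at most
$$B+\lceil3\delta M\rceil+1+M+q\le RB_0+3\delta M+R\Delta+O(1)\le(R+3\delta)\,OPT+O(1).$$
The exceptional items account for the remaining term $k/m$. ∎

*Proof of Theorem 10.* Take $R=R_k$, which lies in $[4/3,3/2]$ by Lemma 4. Consider the $B_0-M$ bins of the optimistic packing that have no huge item, and delete their tiny items. From each such bin that is not roomy, remove the item with the smallest estimate. Its lower size exceeds $K\tau$, so the bin becomes roomy.

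No removed item is big. Otherwise all regular items in its bin were big. There were at least two of them, because a single regular item forms a roomy bin. There were at most three, because four big items have total lower size above $4/(3\rho)>1$. Their estimates sum to a value in
$$\big(1-(k+1)\tau,\ 1/(1-\delta)\big]\subseteq(1-\sqrt\delta,1+\sqrt\delta),$$
which contradicts separation.

So we can pack the removed items three to a bin. After adding $\lceil(R-1)M\rceil$ empty bins, we have a base packing with
$$B\le\tfrac43(B_0-M)+(R-1)M+2\le RB_0-M+2.$$
Lemma 13 completes the proof. ∎

## 4 Algorithm for arbitrary instances

Without separation, a removed item may be big. The main difficulty is an item that may turn out to lie on either side of $1/2$. As in Planned-Harmonic [9], we reserve places for such items next to smaller ones.

**Theorem 14.** For every $k\ge3$, there is a deterministic algorithm that is $(3/2+\varepsilon(k,\delta))$-competitive on all instances.

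We use $R=3/2$, which Lemma 4(a) allows, and keep the notation of Section 3. Every regular item is of one of three kinds:

- *small*, with $\ell(a)<\frac12-K\tau$;
- a *half*, with $|\ell(a)-\frac12|\le\tau$;
- *large*, with $\ell(a)>\frac12+K\tau$.

A half cannot share a bin with a large item, and two halves cannot share a bin with another regular item. Delete the tiny items from the optimistic packing. Among its bins without a huge item, let $b_2$ contain two halves, $b_1$ exactly one half, $b_L$ a large item, and $b_0$ neither a half nor a large item. We name the bin types by these symbols. Thus
$$B_0=M+b_2+b_1+b_L+b_0.$$
A bin of type $b_1$, $b_L$ or $b_0$ is roomy, or becomes roomy when one small item is removed.

A *parcel* is a set of at most $k-1$ small items of total lower size at most $\sigma=\frac12-(k+2)\tau$. Note that $\sigma>2/5$ and that a single small item is a parcel. A parcel together with any half forms a roomy bin.

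**Lemma 15.** The small items of a $b_1$-bin can be divided into at most two parcels, and those of a $b_0$-bin into at most four.

*Proof.* In a $b_1$-bin, take one small item as a parcel. The other small items have total lower size at most $\frac12+\tau-K\tau=\sigma$.

In a $b_0$-bin, start with single items. While there are at least five parcels, the two lightest have total lower size at most $2/5$ and contain at most $k-3$ items. Merge them. ∎

*Proof of Theorem 14.* We distinguish two cases.

**Case 1: $b_2\le M+b_L+b_1+2b_0$.** Assign each $b_2$-bin to an optimistic bin of another type. Do this so that each $b_0$-bin receives at most two and every other bin at most one. Split each $b_2$-bin into two roomy bins with one half each. Then proceed as follows.

- A bin of type $b_1$, $b_L$ or $b_0$ that received nothing is made roomy by removing at most one small item. These removed items are packed in pairs. This costs at most $3/2$ bins.
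- If such a bin received one $b_2$-bin, the removed item joins one of the two halves. Two optimistic bins become three roomy bins.
- If a $b_0$-bin received two $b_2$-bins, its parcels join the four halves. Three optimistic bins become four roomy bins.
- If the bin of a huge item received a $b_2$-bin, the two halves give two roomy bins.
- For the huge items whose bins received nothing, add one empty bin per two items, rounding up.

Up to rounding, each optimistic bin without a huge item accounts for at most $3/2$ bins, and each huge item for $1/2$ of a bin. Hence $B\le\frac32B_0-M+2$. The same list shows that at least $B_0-M+M/2$ bins are roomy. This is a base packing, and Lemma 13 applies.

**Case 2: $b_2>M+b_L+b_1+2b_0$.** There are $N=2b_2+b_1$ halves. We prepare
$$s=b_2+M+b_L+2b_1+2b_0\le N$$
bins, each with a reserved place for an arbitrary half.

Keep the $b_L$-bins, removing at most one small item from each to make it roomy. By Lemma 15, the small items outside these bins form at most $b_L+2b_1+4b_0\le s$ parcels. Assign these parcels to different prepared bins.

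We now have $b_L+s\ge B_0$ roomy bins. Counting the reserved places as occupied, they have at least $kB_0-n_{\rm reg}$ free places, which suffices for all tiny items. Each huge item gets its own bin.

The halves are placed online.

- A half of actual size above $1/2$ takes a vacant reserved place if there is one, and a new bin otherwise.
- A half of actual size at most $1/2$ takes a reserved place only if the number of unpacked halves, itself included, equals the number of vacant places. The other halves of size at most $1/2$ are packed in pairs.

Every reserved place is eventually filled. If no half of size above $1/2$ opens a new bin, we therefore use at most
$$M+b_L+\frac{N+s+1}2\le\frac32B_0+\frac12$$
bins.

Suppose instead that one of them opens a new bin. Then no half of size at most $1/2$ has taken a reserved place, because after such a step every later half finds a reserved place too. Let $z$ halves have size above $1/2$. We use at most $M+b_L+(N+z+1)/2$ bins. Since
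$$M+b_L+z\le OPT\qquad\text{and}\qquad M+b_L+N/2\le OPT,$$
this is at most $\frac32OPT+\frac12$. Adding the bins of the exceptional items proves the theorem. ∎

## 5 Final Remarks and Open Questions

For $k\ge12$, Theorems 6 and 10 determine the value of precise estimates on separated instances. Estimates with a single tiny value and a single huge value are already the worst case there. Each of the two terms in $p_h$ corresponds to one way in which the optimum can make room for more tiny items: opening another bin, or using a huge item with a wider gap.

Three questions remain. First, does the bound $R_k$ hold without separation? We have proved only $3/2$ in that case. Second, what is the exact ratio for $3\le k\le11$? Our proof of the bound $R_k$ needs enough marked items, which it guarantees only for $k\ge12$. Third, our algorithms need $\delta$ to be small in terms of $k$. Does every fixed relative error $\delta<1$ allow a ratio that stays bounded away from $2$ as $k$ grows? Proposition 9 shows that no fixed additive error does.

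## References

[1] L. Babel, B. Chen, H. Kellerer, V. Kotov. Algorithms for on-line bin-packing problems with cardinality constraints. *Discrete Applied Mathematics* 143:238–251, 2004.

[2] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. Online bin packing with cardinality constraints resolved. *Journal of Computer and System Sciences* 112:34–49, 2020. Section numbers refer to arXiv:1608.06415.

[3] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. Lower bounds for several online variants of bin packing. arXiv:1708.03228, 2017.

[4] J. Balogh, J. Békési, G. Galambos, G. Reinelt. Lower bound for the online bin packing problem with restricted repacking. *SIAM Journal on Computing* 38:398–410, 2008.

[5] J. Boyar, S. Kamali, K. S. Larsen, A. López-Ortiz. Online bin packing with advice. *Algorithmica* 74:507–527, 2016.

[6] L. Epstein. Online bin packing with cardinality constraints. *SIAM Journal on Discrete Mathematics* 20:1015–1030, 2006.

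[7] L. Epstein, A. Lassota, A. Levin, M. Maack, L. Rohwedder. Cardinality constrained scheduling in online models. arXiv:2201.05113, 2022.

[8] B. Feldkord, M. Feldotto, A. Gupta, G. Guruganesh, A. Kumar, S. Riechers, D. Wajc. Fully-dynamic bin packing with little repacking. *ICALP*, 2018. See also arXiv:1711.02078.

[9] M. Gehnen, A. Usdenski. Online bin packing with item size estimates. arXiv:2505.09321, 2025.

[10] K. L. Krause, V. Y. Shen, H. D. Schwetman. Analysis of several task-scheduling algorithms for a model of multiprogramming computer systems. *Journal of the ACM* 22:522–550, 1975.
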